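# HOW MANY KNOT SEQUENCES DOES A SHAPE-RESTRICTED SPLINE DENSITY ESTIMATOR NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Meyer (2012) estimates a smooth decreasing, or decreasing and convex, density by least squares over a cone of splines. We ask whether this construction remains optimal for $k$-monotone densities. For densities on $[0,1]$ of known Hölder smoothness $s>k$, and splines of sufficient degree, we find the exact order of the best worst-case integrated squared error when the data select the knots from a list of $M$ sequences. The result holds for every $M$, with no limit on the number of knots. For $k\le3$, one sequence gives the minimax rate. For $k\ge4$, the best single sequence performs as if the smoothness were $\max(k,s-k+3)$, and no data-driven knots with bounded mesh ratio do better. The minimax rate is then attainable if and only if $\log M$ is at least of order $n^{1/(2s+1)}$. For $k\ge3$ and $1+\log M\le N$, we also find the order of shape-preserving approximation from $M$ arbitrary linear spaces of dimension $N$.

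**Key words and phrases:** Cone projection, $k$-monotone density, knot selection, minimax rate, nonlinear widths, regression splines.

## 1. Introduction and Background

A density is $k$-monotone if its derivatives up to order $k$ alternate in sign. The case $k=1$ is the decreasing density of Grenander (1956), and $k=2$ is the decreasing convex density of Groeneboom, Jongbloed, and Wellner (2001). Balabdaoui and Wellner (2007) studied least-squares and maximum likelihood estimators for general $k$. Gao and Wellner (2009) obtained the Hellinger rate $n^{-k/(2k+1)}$ for the latter when the density is bounded with bounded support. These estimators use the shape alone.

Meyer (2012) added smoothness by fitting quadratic splines when $k=1$ and cubic splines when $k=2$. In both cases the $k$th derivative is piecewise linear, so the shape restriction amounts to finitely many linear inequalities. With a suitable number of knots of bounded mesh ratio, she obtained the $L_2$ rates $n^{-3/7}$ and $n^{-4/9}$, which are minimax for densities with three and four bounded derivatives. Her proof assumes that a noise-free unconstrained fit already has the right shape. The construction extends to every $k$, and suggests the rate $n^{-(k+2)/(2k+5)}$. Is this rate attained over all $k$-monotone densities with $k+2$ bounded derivatives? If it is not, how much must the knots depend on the data?

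Approximation theory gives partial answers about the bias. Preserving the shape of a smooth function costs nothing in order for $k=1,2$ (DeVore (1977), Beatson (1981), Kopotun, Leviatan, and Prymak (2008)); for $k=3$, see Leviatan and Prymak (2005). The work closest to ours is Konovalov and Leviatan (2003). They considered functions with a nonnegative $k$th derivative, $k\ge3$, and a bounded derivative of integer order $s\ge k$. For these, the best shape-preserving approximation from one $N$-dimensional space has error of order $N^{-(s-k+3)}$. In contrast, Kopotun and Shadrin (2003) showed that $k$-monotone splines with free knots approximate as well as unconstrained ones. Constrained widths of other classes were studied by DeVore et al. (2026).

These results do not settle the statistical question. One may use many knots to remove the bias and rely on the shape restriction to control the variance, so a lower bound cannot charge for dimension. One may also let the data choose the knots, which leads to the range between fixed and free knots.

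In this paper the rate is determined throughout that range, with no logarithmic gap between upper and lower bounds. For $k\le3$ the answer is the one that the approximation results suggest. The main content is the case $k\ge4$. There, an optimal rule for choosing knots must have exponentially many possible outputs, and cannot keep the mesh ratio bounded. Table 1 shows what happens with fixed knots. For $k\ge5$, two extra derivatives yield no improvement on the exponent given by the shape alone.

**Table 1.** Exponent $\beta$ in the worst-case rate $n^{-\beta}$, for splines of degree $k+1$ and smoothness $s=k+2$. The last row is $k/(2k+1)$.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| minimax | 3/7 | 4/9 | 5/11 | 6/13 | 7/15 | 8/17 | 9/19 |
| best fixed knots | 3/7 | 4/9 | 5/11 | 5/11 | 5/11 | 6/13 | 7/15 |
| shape only | 1/3 | 2/5 | 3/7 | 4/9 | 5/11 | 6/13 | 7/15 |

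Section 2 defines the spline cones, and Section 3 the estimators. The rates are stated in Section 4, together with an extension of the Konovalov–Leviatan bound from one space to $M$ spaces. Section 5 discusses the results, and the proofs are in the Appendix.

## 2. Basis Functions for $k$-Monotone Splines

Fix an integer $k\ge1$, and let $\|\cdot\|$ be the norm of $L_2[0,1]$. Write
$$D\phi=(-1)^k\phi^{(k)},\qquad Ig(x)=\frac1{(k-1)!}\int_x^1(t-x)^{k-1}g(t)\,dt,$$
so that $DIg=g$. The cone $\mathcal K$ of $k$-monotone functions consists of the $\phi\in L_2[0,1]$ of the form
$$\phi(x)=\sum_{j=0}^{k-1}b_j(1-x)^j+\frac1{(k-1)!}\int_{(x,1)}(t-x)^{k-1}\,d\mu(t),\tag{2.1}$$
where $b_j\ge0$ and $\mu$ is a nonnegative measure on $(0,1)$. For $\phi\in C^k[0,1]$ this means that $(-1)^j\phi^{(j)}\ge0$ for $0\le j\le k$, and then $\mu$ has density $D\phi$.

A knot sequence $T$ is a finite set $0=t_0<\cdots<t_q=1$. Its mesh ratio is the length of the longest knot interval divided by that of the shortest. For a degree $p\ge k+1$, let $\mathcal G(T)$ be the space of $C^k$ functions that are polynomials of degree at most $p$ between knots, and put $\mathcal C(T)=\mathcal G(T)\cap\mathcal K$.

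The hat function $\lambda_i$ is the linear spline equal to one at $t_i$ and zero at the other knots. When $p=k+1$, the cone $\mathcal C(T)$ is polyhedral, with edges
$$1,\ 1-x,\ \ldots,\ (1-x)^{k-1},\ I\lambda_0,\ \ldots,\ I\lambda_q .$$
For $k=1,2$ these are, up to scaling, the basis functions of Meyer (2012). Larger $p$ is allowed in order to cover smoother densities.

## 3. Least-squares Estimator and Knot Rules

Let $X_1,\ldots,X_n$ be a random sample from a density $f$ on $[0,1]$. As in Meyer (2012), the estimator $\hat f_T$ minimizes
$$\psi(\phi)=\int_0^1\phi(x)^2dx-\frac2n\sum_{i=1}^n\phi(X_i)\tag{3.1}$$
over the $\phi\in\mathcal C(T)$ with unit area.

A *knot rule of size $M$* consists of a list of at most $M$ knot sequences and a measurable choice $\hat T$ from the list, based on the sample. The list may depend on $n$ and on the class of densities, and its members may have any numbers of knots. Fixed knots correspond to $M=1$. Using cross-validation to choose among equally spaced sequences with at most $n$ intervals is a rule of size $n$.

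## 4. Rates of Convergence

Fix $s>k$ and $L>0$. We make the following assumptions.

**A1.** The density belongs to the class $\mathcal F$ of densities $f\in\mathcal K$ that have a derivative of order $j=\lceil s\rceil-1$ on $[0,1]$, with $|f^{(j)}(x)-f^{(j)}(y)|\le L|x-y|^{s-j}$.

**A2.** The degree $p$ is fixed, and $p\ge\max(k+1,\lceil s\rceil-1)$.

The minimax risk over $\mathcal F$ is of order $n^{-2s/(2s+1)}$. Define
$$R(n,M)=\inf_{\hat T}\ \sup_{f\in\mathcal F}E\|\hat f_{\hat T}-f\|^2,$$
where the infimum is over knot rules of size $M$, and let
$$\gamma=\begin{cases}s&\text{for }k\le3,\\ \max(k,\ s-k+3)&\text{for }k\ge4.\end{cases}$$
The constants implied by $\asymp$ depend only on $k,s,p,L$.

**Theorem 1.** *Assume* A1–A2*. Put $N_n=n^{1/(2s+1)}$ and $J_0=\min(1+\log M,\ N_n)$. There is an $n_0$ such that, for all $n\ge n_0$ and all $M\ge1$,*
$$R(n,M)\asymp n^{-2s/(2s+1)}\Big(\frac{N_n}{J_0}\Big)^{2(s-\gamma)/(2\gamma+1)}.\tag{4.1}$$
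*In particular $R(n,1)\asymp n^{-2\gamma/(2\gamma+1)}$, and this order is attained by equally spaced knots.*

For $k\ge4$ we have $\gamma<s$, so the minimax rate is attainable exactly when $\log M$ is at least of order $N_n$. The rule constructed in the proof then uses only $O(N_n)$ knots. A list whose size is polynomial in $n$ improves on fixed knots by at most a power of $\log n$.

Two features of $Df$ compete in the lower bound. A narrow, isolated spike in $Df$ must be resolved by the knots. Otherwise a nonnegative spline spreads its mass too widely, and the error in the second moment produces a bias far from the spike. Where $Df$ has a positive plateau, on the other hand, the shape restriction leaves room to fit noise, and closely spaced knots cost variance. A short list cannot match all arrangements of spikes and plateaus.

For the upper bound, the part of $Df$ that a coarse spline cannot match is concentrated on a few short intervals and passed up a binary tree. Its mass decreases geometrically along the way, so the additional knots can be specified with few bits.

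### 4.1. Knots with bounded mesh ratio

Rules based on sample quantiles have infinitely many possible outputs, so Theorem 1 does not restrict them. The next result covers every rule with bounded mesh ratio, which is assumption A4 of Meyer (2012). It applies even to an oracle that sees both $f$ and the sample. Let $\mathcal T(\Theta)$ be the set of all knot sequences with mesh ratio at most $\Theta$.

**Theorem 2.** *Assume* A1–A2 *and $k\ge4$.*

(a) *For each $\Theta\ge1$ there is a $c>0$ such that, for every large $n$, some $f\in\mathcal F$ satisfies, with probability at least $1/2$,*
$$\|\hat f_T-f\|\ge c\,n^{-\gamma/(2\gamma+1)}\quad\text{for all }T\in\mathcal T(\Theta).$$

(b) *There is a single $f\in\mathcal F$ with the following property. For every $\Theta\ge1$ and $\beta>\gamma/(2\gamma+1)$, there are infinitely many $n$ for which, with probability at least $1/2$, $\|\hat f_T-f\|\ge n^{-\beta}$ for all $T\in\mathcal T(\Theta)$.*

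### 4.2. Case of general basis functions

The bias is not peculiar to splines. Define
$$\mathcal E(N,M)=\inf_{V_1,\ldots,V_M}\ \sup_{f\in\mathcal F}\ \min_{j\le M}\ \inf_{\phi\in V_j\cap\mathcal K}\|f-\phi\|,$$
where the $V_j$ are arbitrary subspaces of $L_2[0,1]$ of dimension at most $N$. This is a shape-preserving version of the nonlinear width of Temlyakov (1998).

**Theorem 3.** *Let $\mathcal F$ be as in* A1*, with $k\ge3$. If $1+\log M\le N$, then*
$$\mathcal E(N,M)\asymp N^{-s}\Big(\frac{N}{1+\log M}\Big)^{k-3}.$$

At $M=1$ this is the order found by Konovalov and Leviatan (2003). When $\log M$ is of order $N$, it is the free-knot order $N^{-s}$.

## 5. Discussion

Meyer's two cases, and the next one, are exactly those in which fixed knots give the minimax rate. The failure for $k\ge4$ comes from the boundary of the shape class. If $Df$ is bounded away from zero, Lemma 1 below gives the approximation order $N^{-s}$ with equally spaced knots once $N$ is large.

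The loss is also specific to fitting within one spline cone. In the two-step approach of Mammen et al. (2001), an unconstrained estimate is projected onto the closure of the whole set of $k$-monotone densities. This cannot increase the $L_2$ error, so it retains the minimax rate.

The size of a rule counts its possible outputs and is not a lower bound on computing time. Our optimal rule uses the smoothness $s$ and searches its whole list. We have not addressed fast or adaptive versions.

## Appendix: Proofs of the Rates

Put $\alpha=s-k$, $\kappa=\min(k,3)$, and $a=\alpha+\kappa$, so that $\gamma=\max(k,a)\le s$. Constants $c,C>0$ depend only on $k,s,p,L$ and may change between occurrences. The $L_2$ norm on an interval $W$ is $\|\cdot\|_W$. Given an integer $J$, the *cells* are the intervals $[(i-1)/J,i/J]$.

We use two simple facts. First, if $e$ is supported in an interval and its moments of orders below $k$ vanish, then $Ie$ is supported in that interval. Second, $f$ and $Df$ are bounded uniformly over $\mathcal F$. Indeed, the Taylor polynomial of $f$ of degree $\lceil s\rceil-1$ at any point has $L_1$ norm at most $1+L$.

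### A.1. Approximation error

Let $f\in\mathcal F$ and $g=Df$. Divide $[0,1]$ into $N$ equal *blocks*. A block is *low* if $g\le AN^{-\alpha}$ on it, and *high* otherwise. Let $g_0$ equal $g$ on the low blocks and zero elsewhere. The first lemma deals with the high blocks. It uses the familiar device of making corrections where a polynomial is large; compare Kopotun, Leviatan, and Prymak (2008).

**Lemma 1.** *The constant $A$ and a power of two $m\ge4$ can be chosen so that the following holds for all $f\in\mathcal F$ and $N\ge1$. There is a continuous $u_0\ge0$, polynomial of degree at most $p-k$ between the multiples of $1/(mN)$, with*
$$\|I(g-g_0-u_0)\|_\infty\le CN^{-s}.$$
*Moreover, $g\le Cd^\alpha$ within distance $d\ge1/N$ of a low block.*

**Proof.** The Taylor polynomial $P_y$ of $g$ at $y$, of degree $\lceil\alpha\rceil-1$, satisfies $|g(x)-P_y(x)|\le L|x-y|^\alpha$. If $y$ is in a low block, then $|P_y|\le(A+L)N^{-\alpha}$ on that block. The degree is less than $\alpha$, so within distance $d\ge1/N$ of the block
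$$g\le C_0(A+L)d^\alpha,\tag{A.1}$$
where $C_0$ depends only on $\alpha$.

Set $u_0=0$ on low blocks. Rescale a high block to $[0,1]$ and multiply $g$ by $N^\alpha$. The polynomial $P=P_0+L$ satisfies $g\le P\le g+2L$, and $G=\max P>A$.

By Markov's inequality for polynomials, there is a power of two $m_0\ge4$, depending only on $k$ and $\alpha$, such that $P\ge G/2$ on $k+1$ consecutive intervals of the grid with spacing $1/m_0$, none of them an end interval. These intervals support $k$ hat functions. A polynomial of degree below $k$ orthogonal to all of them is zero, since its convolution with a hat has the same degree and has $k$ zeros. Thus any moments $y_0,\ldots,y_{k-1}$ are matched by a combination of these hats bounded by $C_1\max|y_j|$, where $C_1$ depends only on $k$ and $\alpha$.

Take $A=16C_1L$ and a power of two $m\ge\max(m_0,8C_1)$. Modify $P$ on $[0,1/m]$ as follows.

- If the block to the left is high, add the nonnegative multiple of $(1-mx)_+$ that raises the value at $0$ to $g(0)+2L$.
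- If that block is low, replace $P$ by the linear function going from $0$ to $P(1/m)$.
- If there is no such block, do nothing.

Treat the right end in the same way, and call the result $P^*$. Then $P^*\ge0$, the pieces on adjacent blocks join continuously, and $\int|P^*-g|\le4L+2G/m$.

Add the combination of hats that makes the moments of orders below $k$ agree with those of $g$. It is bounded by $C_1(4L+2G/m)\le G/2$, so the resulting function $u_0$ is nonnegative. If no neighbor is low, then $\int|P^*-g|\le4L$; otherwise $G\le C$ by (A.1). In both cases $\int|u_0-g|\le C$. On the original scale, each high block therefore contributes to $I(g-g_0-u_0)$ a function supported in that block and bounded by $CN^{-\alpha-k}$. ∎

The next lemma matches a nonnegative function by a nonnegative spline, after setting aside about as much mass as a few knot intervals carry. Put $B=3(k+2)$.

**Lemma 2.** *Let an interval $Q$ be divided by knots into intervals of length at most $h$. Let $v\ge0$ be bounded and supported in $Q$, with mass at most $w$ in each knot interval. Call a hat function admissible if it is centered at an interior knot and is supported within distance $3h$ of the support of $v$. Then there are a nonnegative combination $u$ of admissible hats and a function $v'$, with*
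$$0\le v'\le v,\qquad \int v'\le Bw,$$
*such that $I(v-v'-u)$ is supported in $Q$ and bounded in absolute value by $\delta=54k\,w\,h^{\kappa-1}|Q|^{k-\kappa}$.*

**Proof.** Let $\mathcal U$ and $\mathcal V$ be the sets of permitted $u$ and $v'$. Define $\Phi:L_2(Q)\to\mathbb R^k\times L_2(Q)$ by listing the moments of $e$ of orders below $k$, together with $Ie$. It suffices to show that $\Phi(v)$ belongs to
$$\Phi(\mathcal U)+\Phi(\mathcal V)+\{(0,z):\|z\|_\infty\le\delta\}.$$
This convex set is closed, because the first term is a finitely generated cone and the other two are weakly compact.

Suppose that $\Phi(v)$ lies outside it, and take a separating functional. By Taylor's formula, its value at $\Phi(e)$ is $\int He$, for a function $H$ whose $k$th derivative is the $L_2$ component of the functional. Thus $\int H\lambda\le0$ for each admissible hat $\lambda$, and
$$\int Hv>\sup_{v'\in\mathcal V}\int Hv'+\delta\int_Q|H^{(k)}|.\tag{A.2}$$
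Subtracting a small constant from $H$ makes all these inequalities strict. We may then approximate $H$ in the Sobolev norm, and so assume that it is a polynomial.

Let $E_1,\ldots,E_q$, from left to right, be the components of $\{x\in Q:H(x)>0\}$ that meet the support of $v$. If one contained three knots, it would contain the support of an admissible hat, which is impossible. Hence each $E_i$ has length at most $3h$ and carries mass at most $3w$.

If $q\le k+2$, then $v'=v1\{H>0\}$ is in $\mathcal V$, contradicting (A.2). Otherwise let $v'$ be the restriction of $v$ to $E_1\cup E_q$. Then
$$\int H(v-v')\le3w\sum_{i=2}^{q-1}\max_{E_i}H.\tag{A.3}$$
The polynomial $H$ vanishes at both ends of each component in this sum. For $k\le2$, it follows that $\max_{E_i}H\le(3h)^{k-1}\int_{E_i}|H^{(k)}|$.

For $k\ge3$, let $Z_i$ be the closed convex hull of $k$ consecutive components in the sum, one of which is $E_i$. By Rolle's theorem, each derivative of $H$ of order below $k$ has a zero in $Z_i$. Therefore
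$$\max_{E_i}H\le(3h)^2\max_{Z_i}|H''|\le9h^2|Q|^{k-3}\int_{Z_i}|H^{(k)}|.$$
Almost every point is in at most $2k$ of the $Z_i$. For every $k$, then, (A.3) is at most $\delta\int_Q|H^{(k)}|$, which contradicts (A.2). ∎

We apply Lemma 2 along a binary tree, in the manner of the merge-and-reduce schemes that go back to Bentley and Saxe (1980).

**Lemma 3.** *Let $J\le K$ be powers of two. There is a list of at most $e^{C(J-1)}$ knot sequences $Y$ with the following properties.*

(i) *Each $Y$ contains the multiples of $1/K$, has at most $CK$ points, and has period $1/K$ within each cell. If $J=1$, it has no points other than those multiples.*

(ii) *For every measurable $v$ with $0\le v\le1$, there are a $Y$ in the list, a linear spline $u\ge0$ with knots $Y$, and $b\ge0$ such that*
$$\|Iv-Iu-b(1-x)^{k-1}\|\le CK^{-\kappa}J^{\kappa-k}.$$
*The spline $u$ vanishes at distance more than $3/K$ from the support of $v$.*

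**Proof.** Put $h=1/K$ and $w_j=2^{-kj}h$. For $j=0,\ldots,\log_2J$, the intervals of level $j$ are the dyadic intervals of length $2^j/J$. Starting from $v_0=v$, we construct $0\le v_{j+1}\le v_j$ with mass at most $2Bw_j$ in each interval of level $j$.

At level zero use the multiples of $h$ as knots, so that each knot interval has mass at most $w_0$. In an interval $Q$ of level $j\ge1$, the mass of $v_j$ is at most $B'w_j$, where $B'=2^{k+2}B$. Move through the multiples of $w_j$ in $Q$, and make a cut whenever the mass since the previous cut has reached $w_j$. There are at most $B'$ cuts. Because $v_j\le1$, each piece has mass at most $2w_j$. Use the cuts and the multiples of $h$ as knots.

Lemma 2, applied with $w=2w_j$ to every interval of level $j$, gives $v_{j+1}$ and a linear spline $u^{[j]}\ge0$ with
$$\|I(v_j-v_{j+1}-u^{[j]})\|_\infty\le Cw_jh^{\kappa-1}(2^j/J)^{k-\kappa}=C2^{-\kappa j}h^\kappa J^{\kappa-k}.$$
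These errors have a sum of the required order.

The last remainder $v^*$ has mass at most $2BhJ^{-k}$. For $0<i<K$, let $\pi_{ih}$ be the probability measure whose density is the normalized hat at $ih$ on the grid of spacing $h$. Let $\pi_0$ and $\pi_1$ be the point masses at $0$ and $1$, and define $\pi_t$ between grid points by linear interpolation in $t$. Then $\pi_t$ has mean $t$ and is supported within $2h$ of $t$. The function $y\mapsto(y-x)_+^{k-1}$ is bounded for $k=1$, is Lipschitz for $k=2$, and has a Lipschitz derivative for $k\ge3$. Hence
$$\Big|\int(y-x)_+^{k-1}d\pi_t(y)-(t-x)_+^{k-1}\Big|\le Ch^{\kappa-1}.$$
Replacing $v^*$ by the measure $\int\pi_t\,v^*(t)\,dt$ thus changes $Iv^*$ by at most $Ch^\kappa J^{-k}$. The atom at $0$ contributes nothing, the atom at $1$ gives $b(1-x)^{k-1}$, and the rest has a linear spline as its density. Adding that spline to the $u^{[j]}$ gives $u$, with the stated support.

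It remains to form the list. For each cut, record only its cell and its residue modulo $h$. Let $Y$ contain the multiples of $h$ and, for each record, all points of that cell with that residue. There are at most $B'J$ cuts, so $Y$ has at most $CK$ points. A cut in a given interval of level $j$ has at most $2^{(k+1)j}$ possible records. The number of sequences $Y$ is therefore at most
$$\prod_{j=1}^{\log_2J}\big(1+2^{(k+1)j}\big)^{B'J2^{-j}}\le e^{C(J-1)}.\qquad∎$$

**Proposition 1.** *Let $J\le N$ and $K\ge mN$ be powers of two. There is a list of at most $e^{C_*(J-1)}$ knot sequences such that, for each $f\in\mathcal F$, some $T$ in the list and some $f_0\in\mathcal C(T)$ satisfy*
$$\|f-f_0\|\le C\big(N^{-s}+N^{-\alpha}K^{-\kappa}J^{\kappa-k}\big).\tag{A.4}$$
*This $T$ consists of the multiples of $1/(mN)$ and, in certain marked cells, the points of a sequence $Y$ from Lemma 3. On the marked cells $Df\le CJ^{-\alpha}$. If $J=1$, then $T$ consists of the multiples of $1/K$.*

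**Proof.** If $J=1$, mark the only cell; recall that $Df\le C$. Otherwise mark a cell when it or a neighbor contains a low block. The bound on $Df$ then follows from Lemma 1.

Apply Lemma 3 to $v=g_0/(AN^{-\alpha})$. Since $3/K<1/J$, the spline $u$ vanishes outside the marked cells. The function $f-Ig$ is the polynomial part of (2.1), so
$$f_0=(f-Ig)+Iu_0+AN^{-\alpha}\{Iu+b(1-x)^{k-1}\}$$
belongs to $\mathcal C(T)$. It satisfies (A.4) by Lemmas 1 and 3. For $J\ge2$, the choice of marks multiplies the size of the list by at most $2^J$. ∎

### A.2. Upper bound in Theorem 1

Let $\nu$ be the empirical measure minus the true distribution, and write $\nu(\varphi)=\int\varphi\,d\nu$. For an interval $W=[y,y+\ell]$, put
$$\xi_W^2=\frac{\nu(W)^2}{\ell}+\frac1{\ell^2}\int_W\nu([y,x])^2dx,\qquad [\varphi]_W=\ell^{1/2}\Big(\max_W|\varphi|+\ell\max_W|\varphi'|\Big).$$
The binomial variance and integration by parts give, respectively,
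$$E\xi_W^2\le\frac{2\|f\|_\infty}{n},\qquad\Big|\int_W\varphi\,d\nu\Big|\le[\varphi]_W\,\xi_W.\tag{A.5}$$

Let $2W$ be the interval concentric with $W$ and twice as long. If $k\ge2$, $b\ge0$, and $\varphi\in C^k(2W)$ satisfies $D\varphi\ge-b$, then
$$[\varphi]_W\le C\big(\|\varphi\|_{2W}+b\,\ell^{k+1/2}\big).\tag{A.6}$$
To see this, scale to $\ell=1$ and take a smooth cutoff $\chi\ge0$, equal to one on $W$ and supported inside $2W$. Integration by parts gives
$$\int_W|D\varphi|\le\int\chi\,(D\varphi+2b)\le C(\|\varphi\|_{2W}+b).$$
This bounds the $C^1(W)$ distance from $\varphi$ to a Taylor polynomial of degree $k-1$. Equivalence of norms on polynomials then gives (A.6).

*Choice of parameters.* Let $J$ be the largest power of two with $J\le N_n$ and $e^{C_*(J-1)}\le M$. Then $J\asymp J_0$. Choose a power of two $N\ge J$ with $N/J\asymp(n/J^{2s+1})^{1/(2\gamma+1)}$. Then
$$\frac Nn\asymp J^{-2s}\Big(\frac JN\Big)^{2\gamma},\tag{A.7}$$
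and this is the order of the right side of (4.1). Take
$$K=mN\ \text{ if }\gamma=a,\qquad K=mJ(N/J)^k\ \text{ if }\gamma=k>a.$$
In both cases the right side of (A.4) is at most $C(N/n)^{1/2}$.

Fix $f$, and take $T$ and $f_0$ from Proposition 1. Since $N/n\to0$ uniformly in $M$, the density $f_1=f_0/\int f_0$ satisfies $\|f_1-f\|^2\le CN/n$ for large $n$. With $\Delta=\hat f_T-f_1$, the inequality $\psi(\hat f_T)\le\psi(f_1)$ reads
$$\|\hat f_T-f\|^2\le\|f_1-f\|^2+2\nu(\Delta).\tag{A.8}$$

*Estimation error.* We construct a nonrandom partition of $[0,1]$ into at most $CN$ intervals $W$ such that
$$\sum_W[\Delta]_W^2\le C\big(\|\hat f_T-f\|^2+N/n\big).\tag{A.9}$$
On a knot interval $\Delta$ is a polynomial, so $[\Delta]_W\le C\|\Delta\|_W$. If $\gamma=a$, there are at most $CN$ knot intervals, and they form the partition.

Suppose that $\gamma=k>a$, so that $k\ge4$. Use the knot intervals in the unmarked cells, and those within $1/K$ of the ends of each marked cell. By periodicity, the latter number at most $CJ$ in all.

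In the rest of a marked cell with left end $y$, use the intervals $[y+2^i/K,\,y+2^{i+1}/K]$, $i\ge0$, as far as $y+1/(2N)$. Use their mirror images at the right end, and intervals of length $1/(2N)$ in between. Over all cells this adds at most $2N+CJ\log(K/N)\le CN$ intervals. Their doubles lie in marked cells and have bounded overlap.

On each of these intervals apply (A.6) to $\hat f_T-f$ and to $f_1-f$, with $b=CJ^{-\alpha}$. By (A.7),
$$\sum_Wb^2|W|^{2k+1}\le CJ^{-2\alpha}N^{-2k}\le CN/n,$$
and (A.9) follows.

Now (A.5), (A.9), and the Cauchy–Schwarz inequality give
$$2\nu(\Delta)\le\tfrac12\|\hat f_T-f\|^2+\frac{CN}n+C\sum_W\xi_W^2.$$
By (A.8) and (A.5), $E\|\hat f_T-f\|^2\le CN/n$.

*Selection.* Let $\tilde f$ minimize (3.1), without constraints, over piecewise polynomials of degree $p$ on $\lceil N_n\rceil$ equal intervals. Its risk is at most $C(N_n^{-2s}+N_n/n)\le CN/n$. Let $\hat T$ minimize $\|\hat f_{T'}-\tilde f\|$ over the sequences $T'$ in the list. Then
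$$\|\hat f_{\hat T}-f\|\le\|\hat f_T-f\|+2\|\tilde f-f\|,$$
which proves the upper bound. When $M=1$ we have $J=1$, and the knots are equally spaced. ∎

### A.3. Spikes and plateaus

Fix a smooth $\chi$ with $0\le\chi\le1$, supported inside $(-1/2,1/2)$ and equal to one on $[-1/3,1/3]$. For an interval $Q$ with center $x_Q$, put $\chi_Q(x)=\chi((x-x_Q)/|Q|)$. The *core* of $Q$ is its middle half, so $\chi_Q=1$ within $|Q|/12$ of the core. We use two kinds of functions.

- The *plateau* on $Q$ is $c_0|Q|^\alpha\chi_Q$.
- A *spike* in $Q$, at a point $t$ of the core and of width $\rho\le|Q|/6$, is $c_0\rho^\alpha\chi((x-t)/\rho)$.

Take finitely or countably many nonoverlapping intervals in $[0,1]$, and let $g$ be a plateau or a spike on each, and zero elsewhere. The Hölder constant of order $\alpha$ of each piece is a fixed multiple of $c_0$, and that of $g$ is at most twice as large. For a small constant $c_0\le1/2$, the *test density*
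$$f=1-\int_0^1Ig+Ig\tag{A.10}$$
is therefore in $\mathcal F$, with $Df=g$ and $1/2\le f\le3/2$.

Fix also a smooth $\varphi_0\ne0$, supported in $(1/3,2/3)$, with $\int\varphi_0=0$ and $|D\varphi_0|\le1/2$. In Lemmas 4–6 we take $k\ge3$, so that $a=\alpha+3$. The quadratic test function in the next lemma is the classical device of Korovkin (1960).

**Lemma 4.** *Let a test density $f$ have a spike at $t$, of width $\rho$ and mass $w$, in an interval $Q$ of length $d$. Let $\phi\in\mathcal K$ have measure $\mu$ in* (2.1)*, and put*
$$d\sigma=\chi_Q\,d\mu/w,\qquad z=\frac{\|\phi-f\|_Q}{\rho^ad^{k-5/2}}.$$

(i) *We have $|\sigma(Q)-1|\le Cz$, and $\sigma\{|x-t|>\theta\rho\}\le(1+Cz)/\theta^2$ for $\theta>0$.*

(ii) *There are constants $\Gamma\ge8$ and $c>0$ with the following property. Suppose that $(\Gamma+2)\rho\le d/12$, and that every knot interval of $T$ meeting $[t-2\rho,t+2\rho]$ has length at least $\Gamma\rho$. Then $\|\phi-f\|_Q^2\ge c\rho^{2a}d^{2k-5}$ for all $\phi\in\mathcal C(T)$.*

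In the situation of (ii) we say that $T$ *misses* the spike.

**Proof.** For a smooth $\varphi$ supported inside $Q$,
$$\int\varphi\,d\mu-\int\varphi\,Df=\int\varphi^{(k)}(\phi-f).$$
Take $\varphi=\chi_Q$ and $\varphi=(x-t)^2\chi_Q$. Their $k$th derivatives have norms at most $Cd^{1/2-k}$ and $Cd^{5/2-k}$. Since $w\asymp\rho^{a-2}$, we obtain
$$|\sigma(Q)-1|\le Cz\rho^2/d^2,\qquad \int(x-t)^2d\sigma\le(1+Cz)\rho^2.$$
Chebyshev's inequality completes the proof of (i).

For (ii), suppose that $Cz\le1/5$ in (i). Then $\sigma(Q)\le2$ and $\sigma[t-2\rho,t+2\rho]\ge1/2$. Each point of $[t-2\rho,t+2\rho]$ lies in an interval of length $\Gamma\rho$ on which the density of $\sigma$ is a nonnegative polynomial of degree at most $p-k$. The density at that point is therefore at most $C/(\Gamma\rho)$. This gives $1/2\le4C/\Gamma$, which is false for large $\Gamma$. ∎

We say that $T$ is *$\varepsilon$-fine* in an interval $W$ if every open subinterval of $W$ of length $\varepsilon|W|$ contains a knot. The next lemma shows that a fit close to $f$ on a plateau can be moved in nearly a prescribed direction, however many of its constraints are active.

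**Lemma 5.** *For each $\eta>0$ there is an $\varepsilon>0$ with the following property. Suppose that $Df$ equals a constant $b>0$ on $W=[y,y+\ell]$, that $T$ is $\varepsilon$-fine in $W$, and that $\phi\in\mathcal C(T)$ satisfies $\|\phi-f\|_W\le\varepsilon b\ell^{k+1/2}$. Put $\varphi_W(x)=\ell^{-1/2}\varphi_0((x-y)/\ell)$. Then, for either sign, there is a $\varphi\in\mathcal G(T)$ supported inside $W$ with*
$$\int\varphi=0,\qquad\phi+b\ell^{k+1/2}\varphi\in\mathcal C(T),\qquad[\varphi\mp\varphi_W]_W\le\eta.$$

**Proof.** A perturbation supported inside $W$ does not change the derivatives at $1$, so only the sign of the $k$th derivative needs checking. We may therefore scale to $W=[0,1]$ and $b=1$. It suffices to consider an arbitrary sequence of instances with $\varepsilon\to0$, and to construct $\varphi$ eventually, with $\varphi\mp\varphi_0\to0$ in $C^1$.

The functions $v=D\phi\ge0$ converge to $1$ as distributions on $(0,1)$. By positivity,
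$$\int_x^{x'}v\to x'-x\quad\text{uniformly for }x,x'\in[1/8,7/8].\tag{A.11}$$
Let $\tau$ and $\tau'$ be knots nearest to $1/4$ and $3/4$. For a polynomial $P$ of degree at most $k$, define $v_P$ to equal $v$ outside $(\tau,\tau')$. On $[\tau,\tau']$, let it be the linear spline that agrees with $v$ at the two ends and with $1\pm D\varphi_0+P$ at the knots between them.

If $\tau_+$ is the knot after $\tau$, then $v$ is a nonnegative polynomial on $[\tau,\tau_+]$, so
$$v(\tau)(\tau_+-\tau)\le C\int_\tau^{\tau_+}v\to0.$$
The same holds at $\tau'$. For $P=0$ it follows that $v_0-1\mp D\varphi_0\to0$ in $L_1[\tau,\tau']$. With (A.11), this shows that the indefinite integral of $v_0-v\mp D\varphi_0$ tends to zero uniformly. The moments of $D\varphi_0$ of orders $0,\ldots,k$ vanish, so those of $v_0-v$ tend to zero.

The linear map taking $P$ to these $k+1$ moments of $v_P-v_0$ converges to the invertible map $P\mapsto(\int_{1/4}^{3/4}x^jP)_{j\le k}$. We can thus choose $P\to0$ so that all $k+1$ moments of $v_P-v$ vanish. Eventually $v_P\ge0$.

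The spline $\varphi=I(v_P-v)$ is supported in $[\tau,\tau']$, has integral zero, and satisfies $D(\phi+\varphi)=v_P\ge0$. Finally, $\varphi\mp\varphi_0=I(v_P-v\mp D\varphi_0)$ tends to zero uniformly, together with its derivatives of orders below $k$. ∎

**Lemma 6.** *There are constants $\varepsilon\in(0,1/12]$, $c$, and $C$ with the following property. Let $f$ be a test density, with $Df=b>0$ on an interval $W$ of length $\ell\ge C/n$. Outside an event of probability at most $1/64$,*
$$\|\hat f_T-f\|_W^2\ge c\min(b^2\ell^{2k+1},\ 1/n)$$
*simultaneously for all $T$ that are $\varepsilon$-fine in $W$.*

**Proof.** Since $f\ge1/2$ and $\int\varphi_W=0$, the variance of $\varphi_W(X_1)$ is at least $\|\varphi_0\|^2/2$. Also $|\varphi_W|\le C\ell^{-1/2}$. By the Berry–Esseen theorem, there is a $c_1>0$ such that $|\nu(\varphi_W)|\ge2c_1n^{-1/2}$, except with probability at most $1/128$, once $n\ell$ is large. By (A.5), there is a constant $\eta\in(0,1]$ such that $\eta\xi_W\le c_1n^{-1/2}$, with the same exceptional probability. Neither event involves $T$. Take $\varepsilon\le1/12$ from Lemma 5.

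If $\|\hat f_T-f\|_W>\varepsilon b\ell^{k+1/2}$, there is nothing to prove. Otherwise apply Lemma 5 to $\phi=\hat f_T$, with the sign of $\nu(\varphi_W)$. The direction $\varphi$ is feasible, so the derivative of $\psi$ in that direction is nonnegative. That is, $\int(\hat f_T-f)\varphi\ge\nu(\varphi)$. By (A.5),
$$(\|\varphi_0\|+1)\,\|\hat f_T-f\|_W\ge|\nu(\varphi_W)|-\eta\xi_W\ge c_1n^{-1/2}.\qquad∎$$

From now on $\varepsilon$ is this constant, and "fine" means $\varepsilon$-fine.

### A.4. Lower bounds in Theorems 1 and 2

*The minimax bound.* For any $k\ge1$, take (A.10) with $g\equiv c_0$. On each of $\lceil N_n\rceil$ equal intervals $[y,y+h]$, add $\pm ch^s\varphi_0((x-y)/h)$. For small $c$, all these densities are in $\mathcal F$ and are bounded below. Changing one sign gives squared $L_2$ and Hellinger distances of order $c^2h^{2s+1}\le c^2/n$. Assouad's lemma (Tsybakov (2009), Chapter 2) shows that every estimator has maximum risk at least $cn^{-2s/(2s+1)}$. This completes the proof of Theorem 1 for $k\le3$.

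*Windows.* Let $k\ge4$. Given an integer $J\le N_n$, put
$$r=\big\lceil(n/J^{2s+1})^{1/(2\gamma+1)}\big\rceil,\qquad N=Jr,\qquad\ell=1/(2N).$$
Then (A.7) holds, and $n\ell\to\infty$ uniformly in $J$. Divide the core of each cell into $r$ *windows* of length $\ell$.

On a plateau $b=c_0J^{-\alpha}$. Since $k\le\gamma$, we have $b^2\ell^{2k+1}\ge c/n$. By Lemma 6 and Markov's inequality, any given test density has the following property with probability at least $1/2$:

(P) Apart from at most $N/32$ exceptions, each window $W$ in a cell carrying a plateau satisfies $\|\hat f_T-f\|_W^2\ge c/n$ for all $T$ that are fine in $W$.

Since $a\le\gamma$, Lemma 4 shows that a missed spike of width $\rho\asymp\ell$ in a cell contributes to $\|\hat f_T-f\|^2$ at least
$$c\,\ell^{2a}J^{5-2k}\ \ge\ c\,J^{-2s-1}r^{-2\gamma}\ \ge\ \frac{cN}{nJ}.\tag{A.12}$$

*Theorem 1 for $k\ge4$.* Fix a list of $M$ knot sequences, and let $J=\lceil128(1+\log M)/\varepsilon\rceil$. If $J>N_n$, then $J_0\asymp N_n$ and the minimax bound suffices. So assume that $J\le N_n$, in which case $J\asymp J_0$.

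Put $\rho=\varepsilon\ell/\Gamma$, so that $(\Gamma+2)\rho\le1/(12J)$. Draw a test density at random. Independently in each cell, with equal probabilities, place either the plateau or a spike of width $\rho$ at a uniform point of the core.

Fix $T$ in the list. Call a cell *dense* if $T$ is fine in at least half of its windows. There are two cases.

1. At least $J/2$ cells are dense. By the Chernoff bound, except with probability at most $e^{-J/32}$, at least $J/8$ of them carry plateaus. Then $T$ is fine in at least $N/16$ plateau windows.

2. More than $J/2$ cells are not dense. A window in which $T$ is not fine contains a knot-free open interval of length $\varepsilon\ell$, and $T$ misses any spike centered in the open middle half of that interval. Each of these cells therefore carries a missed spike with probability at least $\varepsilon/8$. Except with probability at most $e^{-\varepsilon J/128}$, at least $\varepsilon J/32$ spikes are missed.

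Since $Me^{-\varepsilon J/128}<1$, there is one test density $f$ for which the relevant conclusion holds for every $T$ in the list. Draw the sample from this $f$. In the first case (P) gives $\|\hat f_T-f\|^2\ge cN/n$, and in the second case (A.12) gives the same bound. With probability at least $1/2$, the bound thus holds for the whole list at once. Hence $R(n,M)\ge cN/n$, which is the lower bound in (4.1). ∎

*Theorem 2.* Take $J=2$, so that $N/n\asymp n^{-2\gamma/(2\gamma+1)}$, and place the plateau on $[1/2,1]$.

For (a), place a spike of width $\rho=\varepsilon\ell/(\Gamma\Theta)$ at the center of $[0,1/2]$. Let $T\in\mathcal T(\Theta)$. If all its knot intervals are shorter than $\varepsilon\ell$, then $T$ is fine in all $N/2$ plateau windows, and (P) applies. Otherwise all its knot intervals have length at least $\varepsilon\ell/\Theta=\Gamma\rho$. The spike is then missed, and (A.12) applies with a constant depending on $\Theta$. This proves (a).

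For (b), let $n_i=2^{i^2}$, and let $\ell_i$ be the corresponding window length. For all large $i$, place a spike of width $\rho_i=\varepsilon\ell_i/(\Gamma i)$ at the center of $Q_i=[2^{-i-1},2^{-i}]$. Together with the plateau, these spikes define one test density. For $n=n_i$ and large $i\ge\Theta$, the same dichotomy shows that, with probability at least $1/2$, every $T\in\mathcal T(\Theta)$ satisfies
$$\|\hat f_T-f\|^2\ge c\min\big(n_i^{-2\gamma/(2\gamma+1)},\ \rho_i^{2a}|Q_i|^{2k-5}\big)\ge n_i^{-2\gamma/(2\gamma+1)-o(1)}.\qquad∎$$

### A.5. Proof of Theorem 3

*Upper bound.* The claim is trivial for bounded $N$. Otherwise apply Proposition 1 with a power of two $N'\asymp N$ in place of $N$, and with $K=mN'$. Choose $N'$ small enough that the spline spaces have dimension at most $N$. Let $J$ be the largest power of two with $J\le N'$ and $e^{C_*(J-1)}\le M$. Then $J\asymp1+\log M$, and (A.4) is at most $CN^{-a}J^{3-k}$, as required.

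*Lower bound.* Fix $V_1,\ldots,V_M$, and put
$$J=\lceil1024(1+\log M)\rceil,\qquad r=\lceil8(1+N/J)\rceil.$$
Divide the core of each cell into $r$ windows of length $\ell=1/(2Jr)\asymp1/N$. For $\omega\in\{1,\ldots,r\}^J$, let $f_\omega$ be the test density with a spike of width $\rho=\ell/12$ at the center of window $\omega_i$ of cell $i$. Let $w$ be the mass of one spike. Let $e_\omega\in\mathbb R^{Jr}$ be the indicator vector of the chosen windows, so that its Euclidean norm is $|e_\omega|=J^{1/2}$.

Define a linear map $\Psi:L_2[0,1]\to\mathbb R^{Jr}$ by $\Psi(\phi)_W=w^{-1}\int\phi\,\chi_W^{(k)}$. For $\phi\in\mathcal K$ this coordinate is $\int\chi_W\,d\sigma$, in the notation of Lemma 4. Apply part (i) of that lemma in cell $i$, with $\theta=4$. The coordinates of $\Psi(\phi)-e_\omega$ in that cell have absolute sum at most
$$|\sigma(Q)-1|+2\sigma\{|x-t|>4\rho\}\le\tfrac18+Cz_i.$$

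Suppose that some $\phi\in V_j\cap\mathcal K$ satisfies $\|\phi-f_\omega\|\le c\rho^aJ^{3-k}$. Then $\sum z_i^2\le c^2J$, and for small $c$ we get $|\Psi(\phi)-e_\omega|\le J^{1/2}/2$. If $\Pi$ is the orthogonal projection onto $\Psi(V_j)$, it follows that
$$|\Pi e_\omega|\ge\tfrac34J^{1/2}.\tag{A.13}$$

Now draw $\omega$ uniformly. The mean of $e_\omega$ has squared norm $J/r$, and its covariance matrix has eigenvalues at most $1/r$. Since $\Pi$ has rank at most $N$,
$$E|\Pi e_\omega|^2\le(J+N)/r\le J/8.$$
The set $S=\{\omega:|\Pi e_\omega|\le J^{1/2}/2\}$ therefore has probability at least $1/2$. Because $|e_\omega-e_{\omega'}|^2$ is twice the Hamming distance between $\omega$ and $\omega'$, any $\omega$ satisfying (A.13) is at Hamming distance at least $J/32$ from $S$.

Under a product measure on $J$ coordinates, the probability of being at Hamming distance at least $t$ from $S$ is at most $e^{-t^2/J}/P(S)$ (Talagrand (1995), Section 2.1). So (A.13) has probability at most $2e^{-J/1024}<1/M$ for each $j$. Some $\omega$ thus fails (A.13) for all $j$, and
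$$\mathcal E(N,M)\ge c\rho^aJ^{3-k}\asymp N^{-s}\Big(\frac N{1+\log M}\Big)^{k-3}.\qquad∎$$
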